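# On the Time–Accuracy Trade-off of Entrywise Estimation for Smooth Tensors with Hidden Latent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately every entry of a noisy tensor of order $D\ge3$ and side $n$ can be estimated. Each entry is revealed with probability $p$, and its mean is an unknown $\alpha$-Hölder function of hidden $d$-dimensional positions. We impose no rank, spectral or identifiability condition. We first prove statistical and computational lower bounds, and then give two strategies that meet them. The first attains the minimax rate $(\log n/(pn^{D-1}))^{\alpha/(2\alpha+(D-1)d)}$. The second attains $(pn^{D/2})^{-\alpha/(2\alpha+Dd)}\log n$ in polynomial time, and for $p=1$ this exponent is optimal under a hypergraph planted clique conjecture. More generally, in time $n^{O(\ell)}$ we come within a factor $O(\log n)$ of our lower bound for polynomials of degree $\ell$. The only exception is a range with odd $D$, $\ell>1$ and $p<1/n$.

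## 1 INTRODUCTION

Latent variable models are a standard way to describe multiway data, such as user–item–context ratings and hypergraphs, without assuming low rank. Their average squared error has been studied in detail (Balasubramanian, 2021; Lee and Wang, 2023, 2025). An average says little about a particular recommendation or counterfactual, for which one needs a guarantee on each entry. Existing entrywise guarantees rely on finite rank, or on conditions that let the hidden positions be read from the data. To our knowledge, the entrywise rate under smoothness alone is unknown for tensors, with or without a limit on computation.

We address this question in the model
$$M_e=f(x^1_{e_1},\dots,x^D_{e_D}),\qquad e\in[n]^D,$$
where neither $f$ nor the positions $x^t_i$ are observed. For an integer budget $1\le\ell\le n$, put $\Lambda:=p\,n^{D/2}\ell^{D/2-1}$ and
$$\varepsilon_*:=\Big(\frac{\log n}{pn^{D-1}}\Big)^{\frac{\alpha}{2\alpha+(D-1)d}},\qquad \varepsilon_{\rm spec}:=\Lambda^{-\frac{\alpha}{2\alpha+Dd}},\qquad \varepsilon_{\rm enum}:=(p\ell^{D-1})^{-1/2}.$$
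Our results are described by the curve
$$\varepsilon(\ell):=\min\big\{1,\ \max\{\varepsilon_*,\ \min(\varepsilon_{\rm spec},\varepsilon_{\rm enum})\}\big\}.\tag{1}$$
We make three contributions.

**The Unavoidable Error.** Every estimator has entrywise risk at least of order $\min(1,\varepsilon_*)$. Every polynomial of degree $\ell$ has risk at least of order $\varepsilon(\ell)$. A reduction from hypergraph planted clique extends the polynomial-time end of the curve to all efficient algorithms when $p=1$.

**First Strategy: Exhaustive Tests.** We express each slice of the tensor as a combination of other slices. Checking such a combination against all local averages would overfit the noise in that slice. We therefore first learn a small dictionary of averages from an independent block, and check only against the dictionary. This attains $\varepsilon_*$. In particular, uniform consistency is possible exactly when the expected number of revealed entries is $\omega(n\log n)$.

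**Second Strategy: Spectral Certificates.** The dictionary can be learned with any tractable norm certifying that the noise has no large local average. Spectral norms give the remaining branch of (1).

For example, take a fully observed Lipschitz tensor with $D=3$ and $d=1$. With $\ell=n^\delta$, the error is $n^{-\omega(\delta)}$ up to logarithms, where
$$\omega(\delta)=\begin{cases}(3+\delta)/10,&0\le\delta\le1/3,\\ \delta,&1/3\le\delta\le1/2,\\ 1/2,&1/2\le\delta\le1.\end{cases}$$
With known positions the exponent would be the regression exponent $3/5$ (Stone, 1982).

### 1.1 Related works

For matrices, Gao et al. (2015) found the minimax mean squared error of graphon estimation, and Luo and Gao (2024) proved low-degree lower bounds. Balasubramanian (2021) and Lee and Wang (2023, 2025) treated smooth tensors, the latter two papers also exhibiting computational gaps. These results concern averaged losses.

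Entrywise bounds for tensors are available under low-rank structure (Cai et al., 2022; Shah and Yu, 2023). For nonlinear factor models, Feng (2023) and Dwivedi et al. (2022) assume that rows with similar means have similar positions. Dwivedi et al. also extend their construction to tensor factor models. We need no condition of this kind and never estimate the positions.

Time–signal trade-offs are known for a single planted spike. They were established for tensor PCA and random constraint satisfaction by Raghavendra et al. (2017), Bhattiprolu et al. (2017) and Wein et al. (2019), and for sparse spikes by Ding et al. (2024) and Choo and d'Orsi (2021). The two computational branches of (1) correspond to the sparse tensor PCA thresholds in the last paper. Our upper bounds show that a single spike is essentially the hardest case among smooth tensors of unbounded rank.

Several ingredients are borrowed. Representing one unit by a combination of others is the synthetic control idea (Abadie et al., 2010), and fitting weights against a restricted test class is as in Uehara et al. (2020). Zhang (2019) reconstructs low-rank tensors from a core block and its arms. Barak and Moitra (2016) turn refutation algorithms into norms for tensor completion. Our certificates adapt the Kikuchi matrices of Wein et al. (2019) and the Cauchy–Schwarz step for odd orders (Barak and Moitra, 2016; Guruswami et al., 2022). Our lower bounds use the low-degree framework (Kunisky et al., 2019; Schramm and Wein, 2022) and reduction tools from Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2020).

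## 2 PRELIMINARY

### 2.1 Notation

For a tensor $A$ of order $m$, $A(w_1,\dots,w_m)$ is its multilinear form and $\|A\|_{\max}$ is its largest absolute entry. We write $A\langle t,w\rangle$ for the contraction of mode $t$ with a vector $w$, and $A\langle t,j\rangle$ for the $j$-th slice in that mode. The tensor $W\times_tA$ has as its $j$-th slice the contraction of $A$ with row $j$ of $W$. On matrices, $\|\cdot\|$ is the operator norm.

For an index set $I$ and an integer $1\le k\le|I|$, define
$$\mathcal W_k:=\{w\in\mathbb R^I:\|w\|_1\le1,\ \|w\|_\infty\le1/k\},\qquad \|A\|_{(k)}:=\max_{w_1,\dots,w_m\in\mathcal W_k}|A(w_1,\dots,w_m)|.$$
The extreme points of $\mathcal W_k$ have exactly $k$ nonzero entries, each equal to $\pm1/k$.

### 2.2 Assumptions

**Assumption A (Positions).** The $x^t_i$ are independent, with densities between $c_0$ and $1/c_0$ on $[0,1]^d$, where $0<c_0\le1$.

**Assumption B (Smoothness).** We have $|f|\le1$. In each argument, with the others fixed, $f$ has derivatives of orders up to $\lceil\alpha\rceil-1$ bounded by $L$. Those of the top order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $L$.

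This is weaker than joint Hölder smoothness. Our hard instances are jointly Hölder, so the results hold for that class too.

**Assumption C (Observations).** Given the positions, the entries are independent. Entry $e$ has a label $Z_e\in[-1,1]$ with mean $M_e$, revealed with probability $p$ independently of its value.

Put $Y_e=Z_e/p$ if the label is revealed, and $Y_e=0$ otherwise. Given the positions, $E:=Y-M$ has independent centered entries with $|E_e|\le2/p$ and $\mathbb EE_e^2\le1/p$. The risk of an estimator is
$$R(\hat M):=\sup\big(\mathbb E\|\hat M-M\|_{\max}^2\big)^{1/2},$$
with the supremum over all instances satisfying A–C.

The parameters $(D,d,\alpha,L,c_0)$ are fixed and known. The known probability $p\in(0,1]$ may depend on $n$. Constants $c,C$ depend only on the fixed parameters, and $n$ is large in terms of them. "With high probability" (w.h.p.) means with failure probability $O(n^{-D})$.

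### 2.3 Useful Properties

Split $[n]$ into $2D$ fixed *groups*, each of size at least $n':=\lfloor n/(2D)\rfloor$. The upper bounds use smoothness only through the following fact, proved in Appendix B.

**Property 2.1 (Reproducing weights).** There is a constant $B\ge1$ such that, for each $k\le n'$, the following holds w.h.p. For every mode $t$, group $I$ and index $i\in[n]$, there is a vector $w^{t,i}\in B\mathcal W_k$ on $I$, depending only on the positions, with
$$\Big|f(\dots,x^t_i,\dots)-\sum_{j\in I}w^{t,i}_jf(\dots,x^t_j,\dots)\Big|\le\beta_k:=C\Big(\frac{\max(k,\log n)}n\Big)^{\alpha/d}$$
for all values of the other arguments.

## 3 THE UNAVOIDABLE ERROR

The three bounds in this section are proved in Appendix C.

**Theorem 3.1 (All estimators).** Every estimator satisfies $R(\hat M)\ge c\min(1,\varepsilon_*)$.

The quantity $\varepsilon_*$ is the sup-norm rate for regression on one slice with known positions. Thus hiding the positions costs the information in exactly one mode.

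**Theorem 3.2 (Low-degree estimators).** If every $\hat M_e$ is a polynomial of degree at most $\ell$ in $Y$, then $R(\hat M)\ge c\,\varepsilon(\ell)$.

This theorem is unconditional. Reading degree $\ell$ as a proxy for all algorithms with running time about $e^{\ell}$ is a customary heuristic, which we do not prove. At the polynomial-time end we also have a reduction.

**Partite hypergraph planted clique conjecture** (Brennan and Bresler, 2020). Fix $\eta>0$ and a sequence of pairs $(N,K)$ with $N\to\infty$, $K\mid N$ and $K\le N^{1/2-\eta}$. Split $N$ vertices into $K$ known equal parts. Consider the random $D$-uniform hypergraph of density $1/2$, with or without a clique planted on one uniformly random vertex from each part. No randomized polynomial-time test distinguishes the two cases with error tending to zero.

**Theorem 3.3 (Polynomial time).** Assume this conjecture, and let $p=1$ and $\omega>\frac{\alpha D}{2(2\alpha+Dd)}$. No randomized polynomial-time estimator has $R(\hat M)\le n^{-\omega}$ for all large $n$.

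## 4 Strategy 1: Dictionary Regression with Exhaustive Tests

Both strategies use the same estimator, with different norms.

**Condition 4.1.** $N_D$ and $N_{D-1}$ are norms on tensors of orders $D$ and $D-1$, indexed by products of groups, and both dominate $\|\cdot\|_{(k)}$.

Given such norms, define
$$N^t(A):=\min_{A=A_0+A_1+A_2}\Big\{\|A_0\|_{\max}+N_D(A_1)+\max_jN_{D-1}(A_2\langle t,j\rangle)\Big\}.$$
Each of the three terms dominates the $\|\cdot\|_{(k)}$ norm of its argument, so $N^t\ge\|\cdot\|_{(k)}$.

> **Algorithm 1 (Dictionary regression for entry $e$).**
>
> 1. Choose distinct groups $I_1,\dots,I_D$ containing none of $e_1,\dots,e_D$. Let the *core* $Y^c$ be $Y$ restricted to $I_1\times\dots\times I_D$. Let $Y^t$ be the slice $Y\langle t,e_t\rangle$ restricted to $\prod_{s\ne t}I_s$.
> 2. For each $t$, let $\hat W_t$ minimize $N^t(Y^c-W\times_tY^c)$ over square matrices $W$ with rows in $B\mathcal W_k$.
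> 3. Form $G$ by applying every $\hat W_s$ to mode $s$ of $Y^c$. Form $g^t$ by applying every $\hat W_s$ with $s\ne t$ to $Y^t$.
> 4. For each $t$, let $\hat v_t$ minimize $\|g^t-G\langle t,v\rangle\|_{\max}$ over $\|v\|_1\le B$.
> 5. Output $G(\hat v_1,\dots,\hat v_D)$, clipped to $[-1,1]$.

We use the superscripts $c$ and $t$ in the same way for $M$ and $E$. The rows of $\hat W_t$ need not resemble the true weights. It is enough that they reproduce the core, that there are at most $n$ of them, and that they are independent of the noise in $Y^1,\dots,Y^D$.

**Lemma 4.2 (Error decomposition).** Let $k\le n'$ and assume Condition 4.1. Then w.h.p.
$$\|\hat M-M\|_{\max}\le C(\beta_k+\nu_k+\zeta),$$
where
$$\nu_k:=\sqrt{\frac{\log n}{pk^{D-1}}}+\frac{\log n}{pk^{D-1}},\qquad \zeta:=\max\big\{N_D(E^c)+N_{D-1}(E^c\langle t,w^{t,j}\rangle)\big\}.$$
The maximum is over cores, modes $t$ and indices $j\in I_t$.

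The first strategy takes both norms equal to $\|\cdot\|_{(k)}$, evaluated by enumeration.

**Theorem 4.3.** For each $1\le\ell\le n$, there is an estimator with running time $n^{O(\ell)}$ and
$$R(\hat M)\le C\min\{1,\ \varepsilon_*+\varepsilon_{\rm enum}\sqrt{\log n}\}.$$
For $\ell=n$ the bound is $C\min(1,\varepsilon_*)$, which is therefore the minimax rate.

The proofs are in Appendix D.

## 5 Strategy 2: Dictionary Regression with Spectral Certificates

Enumeration restricts us to $k\le\ell$. We now give norms that allow much larger $k$ in the same time.

### 5.1 Concrete Examples of Certificates

For $i$ in a group $I$, let $R_i$ have rows indexed by $\ell$-subsets of $I$ and columns by $(\ell-1)$-subsets. Its $(S,S')$ entry is $1$ if $S=S'\cup\{i\}$ and $0$ otherwise. For a multi-index $a=(a_1,\dots,a_m)$, set
$$T_a:=\bigotimes_{t\le\lceil m/2\rceil}R_{a_t}\ \otimes\bigotimes_{t>\lceil m/2\rceil}R_{a_t}^\top,\qquad \gamma:=\sqrt{\ell(k-\ell+1)}.$$

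**The linear certificate.** For a tensor of order $m$, define
$$N^{\rm lin}(A):=\gamma^{-m}\Big\|\sum_aA_aT_a\Big\|.$$

**The quadratic certificate.** For odd $D$, view the slices $A_j:=A\langle1,j\rangle$ as vectors, and define
$$N^{\rm quad}(A)^2:=\min_{Q\succeq\sum_jA_jA_j^\top}\Big\{\frac1{k\gamma^{2(D-1)}}\Big\|\sum_{a\ne b}Q_{ab}\,T_a\otimes T_b\Big\|+\frac{\|\operatorname{diag}Q\|_{(\ell)}}{k^D}\Big\}.$$
Here $\operatorname{diag}Q$ is regarded as a tensor of order $D-1$.

We take $N_{D-1}=N^{\rm lin}$. We take $N_D=N^{\rm lin}$ for even $D$ and $N_D=N^{\rm quad}$ for odd $D$.

### 5.2 Analysis

**Lemma 5.1.** If $2\ell\le k\le n'$, these choices satisfy Condition 4.1. Suppose also that $\Lambda\ge1$ when $D$ is even, and $\Lambda\ge\ell$ when $D$ is odd. Then w.h.p.
$$\zeta\le C\Lambda^{-1/2}(n/k)^{D/2}\log n.$$

Combining the two strategies gives our main upper bound.

**Theorem 5.2 (Trade-off).** Let $1\le\ell\le n$, and exclude the case where $D$ is odd and $1<\Lambda<\ell$. There is an estimator with running time $n^{O(\ell)}$ and
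$$R(\hat M)\le C\,\varepsilon(\ell)\log n.$$

The excluded case cannot occur if $\ell=1$, if $p\ge1/n$, or if $D\ge5$ and $p\ge n^{-D/2}$. In particular, $n^{D/2}\operatorname{polylog}n$ revealed entries suffice for uniform consistency in polynomial time at every order. The proofs are in Appendix E.

**Remark (Hypergraphons).** The upper bounds also hold when all modes share their positions, $f$ is symmetric, and there is one independent observation per $D$-subset of $[n]$. Step 1 makes the entries of the core and of any one slice correspond to distinct subsets. That is all the independence the proofs use.

## 6 Conclusion

We have determined the minimax entrywise rate for smooth latent variable tensors, and given algorithms that follow the low-degree lower bound from polynomial time up to that rate. Three questions remain. **(i)** For odd $D$ and $1<\Lambda<\ell$, we do not prove the spectral branch of the upper bound. **(ii)** Our estimators use the smoothness and the dimension, and we do not treat adaptation. **(iii)** Beyond polynomial time, our computational lower bound covers only polynomials, and a reduction would be stronger evidence.

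## Appendix A: Useful Lemmas

**Lemma A.1 (Bernstein; Tropp, 2012).** Let $X_i$ be independent centered matrices with at most $N$ rows and columns and $\|X_i\|\le b$. Suppose $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$. For $y\ge\log(2N)$, with probability at least $1-e^{-y}$,
$$\Big\|\sum X_i\Big\|\le C(\sqrt{vy}+by).$$
For scalars, integration gives $(\mathbb E|\sum X_i|^s)^{1/s}\le C(\sqrt{vs}+bs)$ for $s\ge1$.

**Lemma A.2 (Chernoff; Tropp, 2012).** Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le b$ and $\sum\mathbb EX_i\succeq\mu\,\mathrm{Id}$. Then $\sum X_i\succeq(\mu/2)\mathrm{Id}$ with probability at least $1-Ne^{-\mu/(8b)}$.

**Lemma A.3.**

(a) $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009).

(b) For an urn with $N$ balls of two colors, the color sequences of $n$ draws with and without replacement are within total variation distance $4n/N$ (Diaconis and Freedman, 1980).

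## Appendix B: Proof of Property 2.1

Let $K=C_1\max(k,\log n)$ for a large constant $C_1$. Divide $[0,1]^d$ into cubes of side $s=1/\max(1,\lfloor(n/K)^{1/d}\rfloor)$. Then $s\le2(K/n)^{1/d}$ and $ns^d\ge\max(k,C_1\log n)$.

Fix a cube, a mode $t$ and a group $I$. Let $\psi$ be an orthonormal basis of the polynomials of degree at most $\lceil\alpha\rceil-1$, for the uniform distribution on the cube. By rescaling, $\|\psi(x)\|_2\le C$ on the cube. Let $J$ be the set of $j\in I$ with $x^t_j$ in the cube, and put $\Gamma=\sum_{j\in J}\psi(x^t_j)\psi(x^t_j)^\top$.

By Assumption A and Lemmas A.1 and A.2, we have $|J|\le Cns^d$ and $\Gamma\succeq cns^d\,\mathrm{Id}$, except with probability $Ce^{-cns^d}$. For large $C_1$ these bounds hold w.h.p. for all cubes, modes and groups.

For $x^t_i$ in the cube, set $w^{t,i}_j=\psi(x^t_i)^\top\Gamma^{-1}\psi(x^t_j)$ on $J$, and zero elsewhere. Each weight has magnitude at most $C/(ns^d)$, so $w^{t,i}\in B\mathcal W_k$ for a constant $B$. The weights reproduce the polynomials exactly. By Taylor's theorem, $f$ as a function of argument $t$ is within $Cs^\alpha$ of such a polynomial on the cube. The error is therefore at most $C(1+B)s^\alpha$. ∎

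## Appendix C: The Analysis of the Unavoidable Error

Fix a smooth $\varphi:\mathbb R^d\to[-1,1]$ with the following properties:

- Its support is a compact subset of $(0,1)^d$ of volume at most $1/2$.
- It is odd under reflection of the first coordinate about $1/2$.
- It equals $1$ on a set of volume $\kappa>0$.

The *bump instance* has uniform positions, labels in $\{\pm1\}$, and
$$f=\theta\prod_{t=1}^D\varphi(x^t/h),\qquad 0<h\le1.$$
It satisfies Assumption B whenever $\theta\le c_1h^\alpha$. Its mean is $M=\theta\,u^1\otimes\dots\otimes u^D$, where the $u^t_i=\varphi(x^t_i/h)$ are i.i.d. and symmetric. With $q=h^d$,
$$\mathbb P(u^t_i\ne0)\le q/2,\qquad\mathbb P(u^t_i=1)\ge\kappa q.$$
The *null instance* is the case $\theta=0$.

### C.1 Proof of Theorem 3.1

Take $h^\alpha=\min(1,\varepsilon_*)$ and $\theta=c_2h^\alpha$ with $c_2$ small. With $a_0=2\alpha/(2\alpha+(D-1)d)$, we have
$$nq\ge n^{a_0},\qquad p\theta^2(nq)^{D-1}\le c_2^2\log n.$$
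With probability tending to one, each of $u^2,\dots,u^D$ has a coordinate equal to $1$ and at most $2nq$ nonzero coordinates. Condition on such vectors and reveal them to the estimator. The pairs $(u^1_i,Y\langle1,i\rangle)$ are then i.i.d.

Let $P_0$ and $P_1$ be the laws of a slice given $u^1_i=0$ and $u^1_i=1$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. Hence, for small $c_2$,
$$\mathrm{KL}(P_1\|P_0)\le p\theta^2(2nq)^{D-1}\le(a_0/2)\log n.$$

A known fiber of $M$ equals $\theta u^1$. If the error is below $\theta/2$, thresholding this fiber correctly labels every $i$ with $u^1_i\in\{0,1\}$.

Given the data, the $u^1_i$ are independent. Any label for $i$ is wrong with posterior probability at least $\pi_i$, the smaller of the posterior probabilities of $0$ and $1$. The $\pi_i$ are i.i.d., and Lemma A.3(a) gives $\mathbb E\pi_i\ge\kappa qn^{-a_0/2}/2$. All labels are therefore right with probability at most
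$$(1-\mathbb E\pi_1)^n\le\exp(-\kappa n^{a_0/2}/2)\to0.$$
So the error is at least $\theta/2$ with probability tending to one. ∎

### C.2 Proof of Theorem 3.2

Let $\varepsilon=\min(1,\varepsilon_{\rm spec},\varepsilon_{\rm enum})$. If $\varepsilon<\min(1,\varepsilon_*)$, Theorem 3.1 suffices. Otherwise $\varepsilon=\varepsilon(\ell)$, and we take $h^\alpha=\varepsilon$ and $\theta=c_2\varepsilon$. Then
$$nq\ge1,\qquad\theta^2\Lambda q^D\le c_2^2,\qquad\theta^2p\ell^{D-1}\le c_2^2.\tag{2}$$

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under the null and bump instances, and $R=R(\hat M)$. Put $X_e=\sqrt p\,Y_e$. For a set $S$ of entries, let $X_S$ and $M_S$ denote products over $S$. The $X_S$ are orthonormal under the null. Given the positions, the likelihood ratio is $\prod_e(1+\sqrt p\,M_eX_e)$.

Since $\hat M_e$ has degree at most $\ell$, we have $\mathbb E_0[\hat M_eX_S]=0$ for $|S|>\ell$. Also $\mathbb E_0\hat M_e^2\le R^2$. Expanding the likelihood ratio and using the Cauchy–Schwarz and Bessel inequalities gives
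$$\big(\mathbb E_1[M_e\hat M_e]\big)^2\le R^2\sum_{|S|\le\ell}p^{|S|}(\mathbb E_1M_eM_S)^2.\tag{3}$$

Let $M'$ be an independent copy of $M$, and let $u,u'$ be independent copies of $u^1$. Passing from sets to ordered tuples with repetition only adds squares. Thus
$$\sum_{|S|=s}(\mathbb E_1M_eM_S)^2\le\frac{\mathbb E[M_eM'_e\langle M,M'\rangle^s]}{s!}=\frac{\theta^{2s+2}}{s!}\big(\mathbb E[u_1u_1'\langle u,u'\rangle^s]\big)^D.$$
Separate the first coordinate and apply Lemma A.1 to the others. For $s\ge1$ this gives
$$|\mathbb E[u_1u'_1\langle u,u'\rangle^s]|\le q^2\,C^s\big(\sqrt{snq^2}+s\big)^s.$$
Using $s!\ge(s/e)^s$ and $s\le\ell$, the sum in (3) is at most
$$\theta^2q^{2D}\sum_{s=0}^\ell\big[C\theta^2(\Lambda q^D+p\ell^{D-1})\big]^s\le2\theta^2q^{2D},$$
by (2) with $c_2$ small. Summing over $e$ yields $\mathbb E_1\langle M,\hat M\rangle\le2\theta(nq)^DR$.

On the other hand, $nq\ge1$ gives $\mathbb E\|u\|_1^2\le2(nq)^2$. Therefore
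$$\mathbb E_1\langle M,\hat M\rangle\ge\mathbb E_1\sum_eM_e^2-R\Big(\mathbb E_1\Big(\sum_e|M_e|\Big)^2\Big)^{1/2}\ge(nq)^D\big(\kappa^D\theta^2-2^{D/2}\theta R\big).$$
The two bounds imply $R\ge c\theta$. ∎

### C.3 Proof of Theorem 3.3

Choose $\tau$ and then $\eta>0$ with
$$\frac{\alpha(1+2\eta)}{2\alpha+Dd}<\tau<\min\Big(\frac12,\frac{2\omega}D\Big).$$
Let $N$, $K\asymp N^{1/2-\eta}$ and $s\asymp N^\tau$ be powers of two. Start from a clique instance with $DN$ vertices and $DK$ parts. Divide the parts into $D$ equal classes, and keep the hyperedges meeting every class. This gives a tensor of fair bits with side $N$. In the planted case it equals one on $S_1\times\dots\times S_D$, where $S_t$ has one vertex in each part of class $t$.

**Step 1: Gaussian entries.** Let $\mu=c/\sqrt{\log N}$ and $\rho(z)=\min(1,\frac12e^{\mu z-\mu^2/2})$. For each bit, draw standard normal variables $z$ until one is accepted, for at most $C\log N$ rounds. Accept with probability $\rho(z)$ if the bit is one, and $1-\rho(z)$ otherwise. Output zero if no draw is accepted.

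For small $c$, the truncation in $\rho$ is active with probability at most $N^{-D-1}$ under both $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. So both acceptance probabilities are $\frac12+O(N^{-D-1})$. Up to total variation $O(N^{-D-1})$, a one becomes $\mathcal N(\mu,1)$ and a fair bit becomes $\mathcal N(0,1)$. The total error over all entries is $o(1)$.

**Step 2: Spreading.** Divide each part into blocks of size $s$, and apply a normalized Hadamard matrix to every block in every mode. The Gaussian noise keeps its law. Each block contains at most one planted vertex. Hence the planted mean becomes $\mu s^{-D/2}\sigma^1\otimes\dots\otimes\sigma^D$, where each $\sigma^t\in\{0,\pm1\}^N$ has exactly $Ks$ nonzero coordinates.

**Step 3: Subsampling.** In each mode, keep $n=\lfloor N/\log N\rfloor$ random indices in random order. By Lemma A.3(b), the retained $|\sigma^t_i|$ are within total variation $o(1)$ of i.i.d. Bernoulli variables with mean $q=Ks/N$.

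**Step 4: Smoothing.** Draw independent uniform points $U^t_i\in[0,1]^d$. Replace entry $e$ by its sign, multiplied by an independent sign with mean $\prod_t\varphi(U^t_{e_t})$. In the planted case the entries are conditionally independent signs with means
$$\theta\prod_t\sigma^t_{e_t}\varphi(U^t_{e_t}),\qquad\theta=2\Phi(\mu s^{-D/2})-1=N^{-\tau D/2+o(1)},$$
where $\Phi$ is the normal distribution function.

Since $\varphi(U)$ is symmetric, we may replace $\sigma$ by $|\sigma|$ without changing the law. A Bernoulli$(q)$ multiple of $\varphi(U)$ has the law of $\varphi(x/h)$ for uniform $x$ and $h=q^{1/d}$. Thus, up to total variation $o(1)$, the two cases produce the null and bump instances.

The lower bound on $\tau$ gives $\theta\le c_1h^\alpha$ for large $N$, and the upper bound gives $n^{-\omega}=o(\theta)$. Also $nq\to\infty$, so the bump instance has $\|M\|_{\max}=\theta$ with probability tending to one. If $R(\hat M)\le n^{-\omega}$, Markov's inequality shows that the test $\|\hat M\|_{\max}>\theta/2$ has vanishing error. This contradicts the conjecture, applied with $\eta/2$. ∎

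## Appendix D: Proofs for Strategy 1

### D.1 Proof of Lemma 4.2

Condition on positions for which Property 2.1 holds. Fix $e$, write $w_t=w^{t,e_t}$, and put $\delta=\beta_k+\nu_k+\zeta$. Note that $\|E^c\|_{(k)}\le\zeta$.

**The dictionary reproduces the core.** Let $W_t^*$ have rows $w^{t,j}$ for $j\in I_t$. It is feasible in Step 2, and
$$Y^c-W_t^*\times_tY^c=(M^c-W^*_t\times_tM^c)+E^c-W_t^*\times_tE^c.$$
Use these three terms as $A_0,A_1,A_2$ in the definition of $N^t$. With $F_t:=Y^c-\hat W_t\times_tY^c$, optimality gives
$$\|F_t\|_{(k)}\le N^t(F_t)\le\beta_k+\zeta.\tag{4}$$

**The true weights predict the entry.** Replacing one argument at a time, Property 2.1 gives $|M^c(w_1,\dots,w_D)-M_e|\le DB^{D-1}\beta_k$. Replacing $M^c$ by $Y^c$ costs at most $B^D\zeta$. Next,
$$G(w_1,\dots,w_D)=Y^c(\hat W_1^\top w_1,\dots,\hat W_D^\top w_D),$$
and $\hat W_t^\top w_t\in B^2\mathcal W_k$ because $\mathcal W_k$ is symmetric and convex. Changing $w_t$ to $\hat W_t^\top w_t$ in one mode changes the value by $F_t$ evaluated at vectors in $B^2\mathcal W_k$. By (4),
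$$|G(w_1,\dots,w_D)-M_e|\le C\delta.\tag{5}$$

**The true weights fit the slices.** The tensor $g^t-G\langle t,w_t\rangle$ is obtained by applying the $\hat W_s$, $s\ne t$, to
$$\big(M^t-M^c\langle t,w_t\rangle\big)-E^c\langle t,w_t\rangle+F_t\langle t,w_t\rangle+E^t.$$
All rows of the $\hat W_s$ lie in $B\mathcal W_k$. So the first three terms contribute at most $B^{D-1}\beta_k$, $B^D\zeta$ and $B^D(\beta_k+\zeta)$ to any entry.

For the last term, condition on the core, which fixes the $\hat W_s$ and is independent of $E^t$. Each resulting entry is a sum of independent centered terms. Each term has magnitude at most $C/(pk^{D-1})$, and the total variance is at most $C/(pk^{D-1})$. There are at most $Dn^{2D-1}$ such entries over all targets and modes. By Lemma A.1, w.h.p. all of them are at most $C\nu_k$ in magnitude. Hence
$$\|g^t-G\langle t,w_t\rangle\|_{\max}\le C\delta.\tag{6}$$

**Any weights that fit give nearly the same prediction.** Since $w_t$ is feasible in Step 4, (6) implies $\|G\langle t,\hat v_t-w_t\rangle\|_{\max}\le2C\delta$. All the $\hat v_s$ and $w_s$ have $\ell_1$ norm at most $B$. Replacing one mode at a time gives
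$$|G(\hat v_1,\dots,\hat v_D)-G(w_1,\dots,w_D)|\le2CDB^{D-1}\delta.$$
Combine this with (5). Clipping cannot increase the error. ∎

If Steps 2 and 4 are solved to additive accuracy $n^{-D}$, the bound grows by $Cn^{-D}$. The failure event adds $O(n^{-D/2})$ to the risk. Both terms are $O(\varepsilon_*)$.

### D.2 Proof of Theorem 4.3

The zero estimator has risk at most one, so we may assume $\varepsilon_*\le c$. Then $k_*:=\lceil n\varepsilon_*^{d/\alpha}\rceil$ lies between $\log n$ and $n'$. Run Algorithm 1 with $k=\min(\ell,k_*)$ and both norms equal to $\|\cdot\|_{(k)}$. Its optimization steps are linear programs of size $n^{O(k)}$.

For fixed extreme points, $E^c(w_1,\dots,w_D)$ has independent summands of magnitude at most $2/(pk^D)$ and variance at most $1/(pk^D)$. There are at most $(2n)^{Dk}$ choices of extreme points. Lemma A.1 gives $\|E^c\|_{(k)}\le C\nu_k$ w.h.p. Also $\|E^c\langle t,w^{t,j}\rangle\|_{(k)}\le B\|E^c\|_{(k)}$, so $\zeta\le C\nu_k$.

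Finally,
$$\beta_k\le C\varepsilon_*,\qquad\sqrt{\frac{\log n}{pk^{D-1}}}\le\varepsilon_*+\varepsilon_{\rm enum}\sqrt{\log n}.$$
If this square root is at most one, it is at least $\nu_k/2$ and Lemma 4.2 gives the claim. Otherwise the claim follows from clipping. For $\ell=n$ we have $k=k_*$, and the square root is at most $\varepsilon_*$. ∎

## Appendix E: Proofs for Strategy 2

### E.1 The certificates are valid

Let $w=\sigma/k$ be an extreme point of $\mathcal W_k$. For $r\in\{\ell-1,\ell\}$, define a unit vector indexed by $r$-subsets by $z_r(S)=\binom kr^{-1/2}\prod_{i\in S}\sigma_i$. Counting subsets gives
$$z_\ell^\top R_iz_{\ell-1}=\sigma_i\binom{k-1}{\ell-1}\Big/\sqrt{\binom k\ell\binom k{\ell-1}}=\gamma w_i.$$
Let $x$ be a tensor product of $m$ extreme points. Taking tensor products of these unit vectors gives unit vectors $z,z'$ with $z^\top T_az'=\gamma^mx_a$ for all $a$. Hence $N^{\rm lin}\ge\|\cdot\|_{(k)}$.

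For $N^{\rm quad}$, take extreme points $w_1,\dots,w_D$, and let $x=w_2\otimes\dots\otimes w_D$. For every feasible $Q$,
$$A(w_1,\dots,w_D)^2\le\frac1k\sum_j\langle A_j,x\rangle^2\le\frac1kx^\top Qx.$$
The off-diagonal part of $x^\top Qx$ equals
$$\gamma^{-2(D-1)}(z\otimes z)^\top\Big(\sum_{a\ne b}Q_{ab}\,T_a\otimes T_b\Big)(z'\otimes z').$$
The diagonal part equals $k^{1-D}\sum_aQ_{aa}|x_a|$. This is at most $k^{1-D}\|\operatorname{diag}Q\|_{(\ell)}$, because $\mathcal W_k\subseteq\mathcal W_\ell$. So $N^{\rm quad}\ge\|\cdot\|_{(k)}$.

The constraint on $(A,Q)$ is jointly convex. Therefore $(N^{\rm quad})^2$ is convex, even and homogeneous of degree two. It is positive away from zero, so its square root is a norm. This proves the first part of Lemma 5.1.

### E.2 The linear certificate on noise

Each $T_a$ is a $0/1$ matrix with at most one nonzero entry in each row and column. A given row or column is nonzero for at most
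$$\Delta_m:=n^{\lceil m/2\rceil}\ell^{\lfloor m/2\rfloor}$$
values of $a$. Thus $\sum_aT_aT_a^\top$ and $\sum_aT_a^\top T_a$ have norm at most $\Delta_m$. The dimensions are at most $n^{m\ell}$, and $\gamma^2\ge\ell k/2$. We will repeatedly use
$$\ell/p=(\ell n)^{D/2}/\Lambda.\tag{7}$$

For even $D$, Lemma A.1 with $y=C\ell\log n$ gives, w.h.p.,
$$N^{\rm lin}(E^c)\le\frac C{(\ell k)^{D/2}}\Big(\sqrt{\frac{(\ell n)^{D/2}\ell\log n}p}+\frac{\ell\log n}p\Big)=C\Big(\frac nk\Big)^{D/2}\Big(\sqrt{\frac{\log n}\Lambda}+\frac{\log n}\Lambda\Big).\tag{8}$$

For either parity, consider $E^c\langle t,w\rangle$ with fixed $w\in B\mathcal W_k$. Its matrix is $\sum_{j,a}w_jE_{ja}T_a$, where $j$ indexes mode $t$. The summands are independent and have norm at most $2B/(pk)$. The variance parameter is at most $B^2\Delta_{D-1}/(pk)$, and $\Delta_{D-1}\le(\ell n)^{D/2}/\ell$. Hence, w.h.p. for all $w=w^{t,j}$ at once,
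$$N^{\rm lin}(E^c\langle t,w\rangle)\le\frac C{(\ell k)^{(D-1)/2}}\Big(\sqrt{\frac{(\ell n)^{D/2}\log n}{pk}}+\frac{\ell\log n}{pk}\Big).$$
Since $\ell\le k$, this is at most the right side of (8). For $\Lambda\ge1$, that bound has the form required in Lemma 5.1.

### E.3 The quadratic certificate on noise

Let $D$ be odd. Write $E_{ja}$ for the entries of the core, and take $Q_{ab}=\sum_jE_{ja}E_{jb}$.

**The diagonal term.** Its entries are nonnegative, so $\|\operatorname{diag}Q\|_{(\ell)}$ is the largest average of $Q_{aa}$ over a product of $\ell$-subsets. For each of the at most $n^{D\ell}$ products, the sum of the $E_{ja}^2$ has mean at most $n\ell^{D-1}/p$ and independent terms in $[0,4/p^2]$. By Lemma A.1 and (7), w.h.p.,
$$\|\operatorname{diag}Q\|_{(\ell)}\le C\Big(\frac np+\frac{\ell^{2-D}\log n}{p^2}\Big)\le Cn^D\Big(\frac1\Lambda+\frac{\log n}{\Lambda^2}\Big).\tag{9}$$

**The off-diagonal term.** Put
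$$H=\sum_j\sum_{a\ne b}E_{ja}E_{jb}\,T_a\otimes T_b,\qquad r=\lceil D\ell\log n\rceil,\qquad V=\frac{\Delta_{D-1}}p,\qquad U=V+\frac{8r}{p^2}.$$
Expand $\mathbb E\operatorname{tr}(HH^\top)^r$ as a sum over closed walks with $2r$ steps. Each step has a label $(j,a,b)$ and two *slots*, holding $E_{ja}$ and $E_{jb}$.

Partition the steps into blocks according to $j$. Within each block, partition the slots into classes according to their entry of $E$. A singleton class makes the expectation zero. Since $a\ne b$, a contributing block with $s$ steps therefore has $u$ classes, where $2\le u\le s$.

Fix the starting row and these partitions, and choose the labels in time order:

- Each block has at most $n$ choices of $j$.
- The first slot of a class has at most $\Delta_{D-1}$ choices compatible with the current row or column.
- The other slots are forced, and the labels determine the next state.

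A class of size $i\ge2$ has expectation at most $p^{-1}(2/p)^{i-2}$ in magnitude. The number of partitions of $2s$ slots into $u$ classes is at most $\binom{2s}uu^{2s-u}\le4^ss^{2s-u}$. So the total weight of a block with $s$ steps, $2\le s\le2r$, is at most
$$n\sum_{u=2}^s4^ss^{2s-u}V^u(4/p^2)^{s-u}\le n(4s)^sV^2U^{s-2}\le n(4e)^ss!\,V^2U^{s-2}.$$

Sum over partitions of the steps by the exponential formula. For any $y>0$ at which the series converges, the contribution of one starting row is at most
$$(2r)!\,y^{-2r}\exp\Big(n\sum_{s\ge2}(4ey)^sV^2U^{s-2}\Big).$$
Choose $(4ey)^{-1}=2U+V\sqrt{n/r}$. The exponent is then at most $2r$. There are at most $n^{2D\ell}\le e^{2r}$ starting rows, so
$$\mathbb E\|H\|^{2r}\le\big[C(rU+V\sqrt{rn})\big]^{2r}.$$
Now $V\sqrt{\ell n}=(\ell n)^{D/2}/p$ and $\ell\le n$. By Markov's inequality, except with probability $e^{-2r}\le n^{-2D}$,
$$\|H\|\le C\log^2n\,\Big(\frac{(\ell n)^{D/2}}p+\frac{\ell^2}{p^2}\Big).$$

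Combining this with (7) and (9), and using $k\gamma^{2(D-1)}\ge c(\ell k)^D/\ell$, gives
$$N^{\rm quad}(E^c)^2\le C\Big(\frac nk\Big)^D\log^2n\,\Big(\frac1\Lambda+\frac\ell{\Lambda^2}\Big).$$
For $\Lambda\ge\ell$ the first term dominates. The number of cores is constant, so this completes the proof of Lemma 5.1. ∎

### E.4 Proof of Theorem 5.2

Fix a small constant $c$. If $\varepsilon_{\rm spec}\ge\min(c,\varepsilon_{\rm enum})$, then $\varepsilon(\ell)\ge c\min\{1,\max(\varepsilon_*,\varepsilon_{\rm enum})\}$, and Theorem 4.3 suffices.

Otherwise $\Lambda>1$, and by hypothesis $\Lambda\ge\ell$ if $D$ is odd. Put $k_1=n\varepsilon_{\rm spec}^{d/\alpha}$ and $k=\lceil k_1\rceil\le n'$. The definitions give
$$\Lambda^{-1/2}(n/k_1)^{D/2}=\varepsilon_{\rm spec},\qquad\frac{\varepsilon_{\rm spec}}{\varepsilon_{\rm enum}}=\Big(\frac{\ell n}{k_1^2}\Big)^{D/4}.$$
The second identity shows that $\ell\le k_1^2/n\le k/2$ and $k_1\ge\sqrt n$. Hence $\beta_k\le C\varepsilon_{\rm spec}$, and Lemma 5.1 gives $\zeta\le C\varepsilon_{\rm spec}\log n$. Moreover, $\Lambda\le pn^{D-1}$ implies
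$$\frac1{pk^{D-1}}\le\frac{(n/k)^{D-1}}\Lambda\le\varepsilon_{\rm spec}^2,$$
so $\nu_k\le C\varepsilon_{\rm spec}\log n$. Since $\varepsilon_{\rm spec}\le\varepsilon(\ell)$, Lemma 4.2 gives the risk bound.

It remains to check the running time. The epigraph of $N^{\rm lin}$ is a linear matrix inequality of size $n^{O(\ell)}$. For $N^{\rm quad}$, let $\bar A$ be the matrix with columns $A_j$. After rescaling $Q$, the inequality $N^{\rm quad}(A)\le y$ holds exactly when some $Q$ has objective value at most $y$ and
$$\begin{pmatrix}Q&\bar A\\ \bar A^\top&y\,\mathrm{Id}\end{pmatrix}\succeq0.$$
Thus Step 2 is a semidefinite program of size $n^{O(\ell)}$. After eliminating $A_0$ it is strictly feasible. Since $p>n^{-D}$, its data and an optimal solution have polynomially bounded entries. It can therefore be solved to additive accuracy $n^{-D}$ in time $n^{O(\ell)}$. Step 4 is a linear program of polynomial size. ∎
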